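\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,array,cite}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bA}{\mathbf A}
\newcommand{\bL}{\mathbf L}
\newcommand{\bpi}{\bm\pi}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}

\begin{document}
\title{A Short Convergence Proof for Finite Rate Weight-Balancing and
Average Consensus Over Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
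\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Lee, Michelusi and Scutari
that their finite rate distributed algorithm balances every strongly connected
digraph, with total imbalance $\mathcal O(1/k)$ after $k$ timeslots. When the
weights are measured relative to a balanced solution, one node has the smallest
top speed. A single induction shows that all the other nodes track this node up
to an error proportional to the step-size, and the theorem follows. The only
outside result used is the Perron--Frobenius theorem. The argument also shows
that the weights themselves converge at rate $\mathcal O(1/k)$, and that the
special step-size rule of the original analysis is unnecessary. For
completeness, the companion theorem on quantized average consensus is then
derived in full.
\end{abstract}

\begin{IEEEkeywords}
Weight-balancing, average consensus, directed graph, quantization, comparison
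principle.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A weighted digraph is \emph{balanced} if the total weight entering each node
equals the total weight leaving it. Linear consensus protocols need this property
to compute an average over a directed network. Lee, Michelusi and Scutari
\cite{LMS} showed that a network can balance itself even if its links are one-way
and each node broadcasts only a prescribed number of bits per timeslot. Their
main theorem states that the weights stay bounded away from zero and infinity,
that they converge to a balanced solution, and that the total imbalance is
$\mathcal O(1/k)$. They deduce that exact average consensus can be reached under
the same communication constraints.

The algorithm is simple, but its published analysis is long. In this paper, we
prove the same theorem, for the same algorithm and under the same assumptions, by
a direct comparison argument.

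\subsection{Related works}
\noindent\textbf{Distributed weight-balancing} with real or integer messages is
treated in \cite{RCH} and in the monograph \cite{HDC}; see \cite{CMCH} for a
recent tutorial on consensus under communication constraints. The closest work
is \cite{LMS}, with its conference version \cite{LMSconf}, which studies a
one-bit variant whose weights can only increase. Both papers follow the
imbalance as it travels through the graph (see Table~\ref{tab:compare}). They
characterize the events at which positive and negative imbalance cancel. They
then bound the time between such events with an integer-valued potential, whose
digits record how far the imbalance is from nodes of opposite sign. To keep the
potential integer-valued, they use a staircase step-size and a bounded number of
bits. In \cite{LMS}, the rate then takes an induction over the stairs, and
convergence of the weights takes a further count of events. We know of no other
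proof of the theorem.

\noindent\textbf{Consensus and tracking with sign feedback} supply the intuition
for our argument. In continuous time, followers that use sign feedback can track
a leader whose speed is below their gain \cite{CRM,CR}. Leaderless protocols with
sign-preserving nonlinearities are analyzed in \cite{WECS} through the largest
and the smallest state. These results do not cover the algorithm of \cite{LMS},
which runs in discrete time and has a shrinking dead zone. We handle the dead
zone with a barrier that solves a discrete Poisson equation. This is a classical
device in maximum principle arguments, and related potentials bound the length of
chip-firing games \cite{BS}.

\begin{table}[t]
\small\centering
\caption{Proofs of the weight-balancing theorem}\label{tab:compare}
\begin{tabular}{|>{\centering\arraybackslash}m{0.8in}
|>{\centering\arraybackslash}m{1.1in}
|>{\centering\arraybackslash}m{1.0in}|}
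\hline
 & \textbf{Proof in \cite{LMS}} & \textbf{This paper}\\ \hline
Main tool & Two types of events, positional potential & One linear barrier\\ \hline
Integrality & Required & Not used\\ \hline
Rate of the imbalance & Induction over the stairs & Harmonic sum\\ \hline
Limit of the weights & Event counting & Same estimate, with a rate\\ \hline
\end{tabular}
\end{table}

\subsection{Summary of the main contributions}
\noindent\textbf{1) Distributed quantized weight-balancing:} Our main
contribution is a new proof of the theorem of \cite[Sec.~IV]{LMS}, restated as
Theorem~\ref{thm:wb}. We follow the weights rather than the imbalance.
\begin{enumerate}
\item[i)] Although the network has no leader, the node with the largest outgoing
edge weight in a balanced solution can be treated as one, because every other node
is able to keep pace with it. Lemma~\ref{lem:track} turns this observation into an
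explicit bound. It replaces the events, the potential and the counting arguments
of \cite{LMS}. The one step we retain is the easy bound on the weights
(Lemma~\ref{lem:order}), which we prove again.
\item[ii)] No divisibility property is used. Hence the algorithm converges for
every non-increasing, vanishing and non-summable step-size, and it has rate
$\mathcal O(1/k)$ for the usual choice $1/(k+1)$ (Corollary~\ref{cor:general}).
The earlier analyses do not cover this choice.
\end{enumerate}

\noindent\textbf{2) Distributed quantized average consensus:} We also prove the
theorem of \cite[Sec.~V]{LMS}, restated as Theorem~\ref{thm:ac}. Here the
Lyapunov function and the plan of the proof are those of \cite{LMS}; we only
shorten the estimates.

Section~\ref{sec:background} fixes the notation and Section~\ref{sec:algs}
recalls the two algorithms. They are analyzed in Sections~\ref{sec:wb}
and~\ref{sec:ac}, and Section~\ref{sec:concl} concludes.
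Appendix~\ref{app:ac} proves two lemmas on consensus. Appendix~\ref{app:const},
which neither theorem needs, recovers the explicit asymptotic constant that
appears within the proof in \cite{LMS}.

\section{Notation and Background}\label{sec:background}
\subsection{Notation}
We keep the symbols of \cite{LMS} where possible. Timeslots are indexed by
$\mathbb Z_+=\{0,1,\dots\}$. Inequalities and absolute values of vectors are
taken entrywise, $\one$ is the all-ones vector, and $\Vert\cdot\Vert$ is the
Euclidean norm. Constants in $\mathcal O(\cdot)$ may depend on the graph and on
the data of the algorithms, but not on time. Relations between random variables
hold almost surely.

\subsection{Basic graph-related definitions}
Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a strongly connected digraph
without self-loops on $\mathcal V=\{1,\dots,N\}$, $N\geq2$. Node $i$ has
in-neighbors $\mathcal N_i^-$, out-neighbors $\mathcal N_i^+$ and out-degree
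$d_i^+\geq1$. A weight matrix $\bA=(a_{ij})$ has $a_{ij}>0$ if
$(j,i)\in\mathcal E$, and $a_{ij}=0$ otherwise.

\begin{definition}[Balance]
The balance of node $i$ is
$b_i\triangleq\sum_{j\in\mathcal N_i^-}a_{ij}-\sum_{j\in\mathcal N_i^+}a_{ji}$.
The matrix $\bA$ is weight-balanced if $\bb\triangleq(b_i)_{i=1}^N=\zero$.
\end{definition}

Define the Laplacian $\bL$ by
\begin{equation}\label{eq:L}
(\bL\mathbf v)_i\triangleq d_i^+v_i-\sum_{j\in\mathcal N_i^-}v_j,
\qquad\text{so that }\one^\top\bL=\zero^\top.
\end{equation}
By the Perron--Frobenius theorem, the fixed vectors of an irreducible
column-stochastic matrix form a line spanned by a positive vector
\cite[Thm.~8.4.4]{HJ}. Applied to $\mathbf I-\bL\,{\rm diag}(1/d_i^+)$, this
shows that $\ker\bL$ is spanned by a positive vector $\bpi$. We scale $\bpi$,
choose a node $r$, and define $\kappa$ so that
\begin{equation}\label{eq:pi}
\pi_r=\max_i\pi_i=1,\qquad \kappa\triangleq1/\min_i\pi_i .
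\end{equation}
Since $\bL$ has rank $N-1$, its range consists of all vectors with zero sum. We
may therefore prescribe $N-1$ entries of $\bL\bh$ and solve for $\bh$. After
adding a large multiple of $\bpi$, we obtain a vector with
\begin{equation}\label{eq:h}
\bh\geq\zero,\qquad(\bL\bh)_i=3d_i^+\quad\forall i\neq r.
\end{equation}
The objects $\bpi$, $r$ and $\bh$ are used only in the analysis.

\section{Summary of the Algorithms}\label{sec:algs}
Both algorithms in this section are due to \cite{LMS}.

\subsection{Distributed quantized weight-balancing}
In Algorithm~\ref{alg:wb}, node $i$ quantizes its balance with
$B_i^{\rm(w)}(k)$ bits. Its out-neighbors add the resulting signal, scaled by a
step-size $\gamma(k)>0$, to the weights of the edges leaving $i$.

\begin{algorithm}[t]
\caption{Quantized Weight-Balancing \cite{LMS}}\label{alg:wb}
\begin{algorithmic}
\State Give every edge weight $1$. For $k=0,1,\dots$, each node $i$:
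\State \texttt{(WB.1)} sets $B=B_i^{\rm(w)}(k)$; if $B=0$, it is silent and
$n_i(k)=0$; otherwise it broadcasts
\[
n_i(k)=\sgn(b_i(k))\min\Big\{2^{1-B}\Big(\Big\lceil
\tfrac{2^{B-1}|b_i(k)|}{d_i^+\gamma(k)}\Big\rceil-1\Big),1\Big\};
\]
\State \texttt{(WB.2)} sets $a_{ij}(k+1)=a_{ij}(k)+\gamma(k)n_j(k)$ for all
$j\in\mathcal N_i^-$.
\end{algorithmic}
\end{algorithm}

All edges leaving a node $j$ thus carry the same weight, which we denote by
$a_j(k)$. In vector form, $\ba(0)=\one$ and
\begin{equation}\label{eq:dyn}
\ba(k+1)=\ba(k)+\gamma(k)\mathbf n(k),\qquad\bb(k)=-\bL\ba(k).
\end{equation}
We use two properties of the quantizer:
\begin{itemize}
\item \textbf{Q1:} $|n_i(k)|\leq1$, and $d_i^+\gamma(k)n_i(k)=\beta_i(k)b_i(k)$
for some $\beta_i(k)\in[0,1)$.
\item \textbf{Q2:} if $B_i^{\rm(w)}(k)\geq1$ and $|b_i(k)|>d_i^+\gamma(k)$, then
$n_i(k)=\sgn(b_i(k))$.
\end{itemize}
Both hold because $\lceil x\rceil-1$ is the largest integer strictly below $x$
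(and $\sgn(0)=0$).

\subsection{Distributed quantized average consensus}
Each node $i$ holds a real number $y_i(0)$, and the goal is to compute
$\bar y(0)\triangleq\frac1N\sum_iy_i(0)$. Fix $q_{\min}<q_{\max}$, and let
$\tilde y_i$ denote the point of $[q_{\min},q_{\max}]$ nearest to $y_i$.
Algorithm~\ref{alg:ac} updates the estimates $y_i(k)$ while the weights are still
being balanced.

\begin{algorithm}[t]
\caption{Quantized Average Consensus \cite{LMS}}\label{alg:ac}
\begin{algorithmic}
\State Run Algorithm~\ref{alg:wb}. In timeslot $k$, each node $i$ also:
\State \texttt{(AC.1)} sets $B=B_i^{\rm(c)}(k)$; if $B=0$, then $x_i(k)=0$;
otherwise it rounds $\tilde y_i(k)$ up or down at random to the uniform grid of
$2^B$ points with endpoints $q_{\min},q_{\max}$, so that the result $x_i(k)$ has
mean $\tilde y_i(k)$ given the past, and it broadcasts $x_i(k)$;
\State \texttt{(AC.2)} updates
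\begin{align}
y_i(k+1)={}&y_i(k)+\alpha(k)b_i(k)x_i(k)\nonumber\\
&+\alpha(k)\sum_{j\in\mathcal N_i^-}a_{ij}(k)\big(x_j(k)-x_i(k)\big).
\label{eq:yi}
\end{align}
\end{algorithmic}
\end{algorithm}

\section{Distributed Quantized Weight-Balancing}\label{sec:wb}
We work under the assumptions of \cite{LMS}.

\begin{assumption}\label{as:bits}
Each timeslot $k$ is either \emph{active}, meaning that
$1\leq B_i^{\rm(w)}(k)\leq B_{\max}$ for all $i$, or \emph{silent}, meaning that
$B_i^{\rm(w)}(k)=0$ for all $i$. For some integer $W\geq1$, every window
$[\ell W,(\ell+1)W)$, $\ell\in\mathbb Z_+$, contains an active
timeslot.\footnote{As in the analysis of \cite{LMS}, a node with no bits sends
nothing. If the formula in \texttt{(WB.1)} is instead evaluated at $B=0$, then Q1
still holds, and Q2 holds in every timeslot with threshold $2d_i^+\gamma(k)$. Our
proof then applies with all timeslots counted as active and with $4$ in place of
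$3$ in \eqref{eq:h}.}
\end{assumption}

\begin{assumption}\label{as:gamma}
For an integer $c_1\geq2$ and a real $c_2>0$, $\gamma(k)=c_1^{-\ell}$ whenever
$c_1^\ell\leq1+k/c_2<c_1^{\ell+1}$, $\ell\in\mathbb Z_+$.
\end{assumption}

The proof below does not use $B_{\max}$. From Assumption~\ref{as:gamma}, it uses
only that $\gamma(k)$ is non-increasing and that
\begin{equation}\label{eq:gamma}
\frac{c_2}{k+c_2}\leq\gamma(k)\leq\frac{c_1c_2}{k+c_2}.
\end{equation}

The following is the main theorem of \cite{LMS}, with a rate added in (b). The
bounds in (c) are the constants $a_{\min}$ and $a_{\max}$ of that paper.

\begin{theorem}\label{thm:wb}
Under Assumptions~\ref{as:bits} and~\ref{as:gamma}, the iterates of
Algorithm~\ref{alg:wb} satisfy:
\begin{enumerate}
\item[(a)] $\Vert\bb(k)\Vert_1=\mathcal O(1/k)$;
\item[(b)] $\bA(k)$ converges to a weight-balanced matrix $\bA^*$, and every entry
of $\bA(k)-\bA^*$ is $\mathcal O(1/k)$;
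\item[(c)] $1/\kappa\leq a_{ij}(k)\leq\kappa$ for all $(j,i)\in\mathcal E$ and
$k\in\mathbb Z_+$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:wb}}
There are three steps. \textbf{Step 1} shows that once $\ba(k)$ lies between two
multiples of $\bpi$, it stays between them. \textbf{Step 2} shows that every node
tracks node $r$, so that $\ba(k)$ is close to $a_r(k)\bpi$. \textbf{Step 3}
inserts the size of $\gamma(k)$.

\smallskip\noindent\textbf{Step 1:} The first lemma is the argument by which
\cite{LMS} proves statement (c).

\begin{lemma}\label{lem:order}
If $\lambda\bpi\leq\ba(k)\leq\mu\bpi$ for some $\lambda,\mu\in\mathbb R$, then
$\lambda\bpi\leq\ba(t)\leq\mu\bpi$ for all $t\geq k$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:dyn} and Q1,
\[
a_i(k+1)=\big(1-\beta_i(k)\big)a_i(k)
+\frac{\beta_i(k)}{d_i^+}\sum_{j\in\mathcal N_i^-}a_j(k).
\]
The linear map with these coefficients is nonnegative, and it fixes $\bpi$ because
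$\bL\bpi=\zero$. Hence it preserves both inequalities.
\end{IEEEproof}

Since $\bpi\leq\one\leq\kappa\bpi$, we obtain
\begin{equation}\label{eq:box}
\bpi\leq\ba(k)\leq\kappa\bpi,\quad\forall k\in\mathbb Z_+,
\end{equation}
which proves statement (c).

\smallskip\noindent\textbf{Step 2:} Let
\[
\Gamma(s,k)\triangleq\sum_{s\leq t<k,\ t\text{ active}}\gamma(t).
\]

\noindent$\bullet$ \textbf{Intuition:} The weights are balanced when the ratios
$a_i/\pi_i$ agree. In an active timeslot, the ratio of node $r$ moves by
\emph{at most} $\gamma(t)$, whereas the ratio of a node with a saturated quantizer
moves by \emph{at least} $\gamma(t)$. Thus node $r$ cannot outrun a saturated
node. The vector $\bh$ specifies how far each node may lag. It is chosen so that
a node which has nearly used up its allowance is saturated in the right direction.

\begin{lemma}[Tracking]\label{lem:track}
If $\Gamma(s,k)\geq\kappa$, then
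\[
|\ba(k)-a_r(k)\bpi|\leq\gamma(s)\bh .
\]
\end{lemma}
\begin{IEEEproof}
Fix a sign $\sigma\in\{-1,1\}$. For $s\leq t\leq k$, let
\begin{equation}\label{eq:u}
\bu(t)\triangleq\sigma\big[\ba(t)-a_r(k)\bpi\big]+\Gamma(t,k)\bpi+\gamma(s)\bh .
\end{equation}
We show by induction on $t$ that $\bu(t)\geq\zero$. The case $t=k$, for both
signs, is the claim.

By \eqref{eq:box}, both $\ba(s)$ and $a_r(k)\bpi$ lie between $\bpi$ and
$\kappa\bpi$, so $\bu(s)\geq\zero$. A silent timeslot leaves $\bu$ unchanged. In
an active one,
\begin{equation}\label{eq:du}
u_i(t+1)-u_i(t)=\gamma(t)\big[\sigma n_i(t)-\pi_i\big].
\end{equation}
Suppose that $t<k$ is active and $\bu(t)\geq\zero$. We check that
$u_i(t+1)\geq0$ for each node $i$.

\emph{Case 1: $i=r$.} Since $\pi_r=1$, \eqref{eq:du} shows that $u_r$ is
non-increasing on $[s,k]$. Thus $u_r(t+1)\geq u_r(k)=\gamma(s)h_r\geq0$.

\emph{Case 2: $i\neq r$ and $u_i(t)\geq2\gamma(s)$.} By \eqref{eq:du}, $u_i$
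drops by at most $2\gamma(t)\leq2\gamma(s)$.

\emph{Case 3: $i\neq r$ and $u_i(t)<2\gamma(s)$.} As $\bu(t)\geq\zero$,
\eqref{eq:L} gives $(\bL\bu(t))_i\leq d_i^+u_i(t)<2d_i^+\gamma(s)$. Applying
$\bL$ to \eqref{eq:u} and using \eqref{eq:h}, we find
\[
\sigma b_i(t)=3d_i^+\gamma(s)-(\bL\bu(t))_i>d_i^+\gamma(s)\geq d_i^+\gamma(t).
\]
By Q2, $\sigma n_i(t)=1\geq\pi_i$, so $u_i$ does not drop.
\end{IEEEproof}

\smallskip\noindent\textbf{Step 3:} It remains to see that $s$ can be taken
proportional to $k$. By \eqref{eq:gamma}, an active timeslot $t$ in window $\ell$
has $\gamma(t)\geq c/(\ell+1)$, where $c\triangleq c_2/(W+c_2)$. Fix an integer
$R$ with $c\ln(R/2)\geq\kappa$. For $k\geq RW$, let $p=\lfloor k/(RW)\rfloor$ and
$s=pW$. Then
\[
\Gamma(s,k)\geq\sum_{\ell=p}^{Rp-1}\frac{c}{\ell+1}
\geq c\ln\frac{Rp+1}{p+1}\geq\kappa,
\]
and $\gamma(s)=\mathcal O(1/k)$ by \eqref{eq:gamma}. Lemma~\ref{lem:track} yields
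\begin{equation}\label{eq:sandwich}
[a_r(k)-\epsilon(k)]\bpi\leq\ba(k)\leq[a_r(k)+\epsilon(k)]\bpi,
\end{equation}
with $\epsilon(k)\triangleq\gamma(s)\max_i(h_i/\pi_i)=\mathcal O(1/k)$.

Statement (a) follows, because $\bb(k)=-\bL[\ba(k)-a_r(k)\bpi]$. By
Lemma~\ref{lem:order}, every later iterate lies between the same two bounds in
\eqref{eq:sandwich}, so $|\ba(t)-\ba(k)|\leq2\epsilon(k)\bpi$ for all $t\geq k$.
Hence $\ba(k)$ converges at rate $\mathcal O(1/k)$. The limit is positive by (c)
and balanced by (a). This proves statement (b), and the theorem.
\hfill$\blacksquare$

\subsection{Other step-sizes}
\begin{corollary}\label{cor:general}
Let Assumption~\ref{as:bits} hold, possibly with $B_{\max}=\infty$. If $\gamma(k)$
is positive, non-increasing, vanishing and non-summable, then $\bA(k)$ converges
to a weight-balanced matrix and (c) holds. If moreover $(k+1)\gamma(k)$ stays
between two positive constants, then all of Theorem~\ref{thm:wb} holds.
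\end{corollary}
\begin{IEEEproof}
Steps 1 and 2 are unchanged. By monotonicity,
$\Gamma(0,\infty)\geq\sum_{\ell\geq1}\gamma(\ell W)=\infty$. Thus the largest $s$
with $\Gamma(s,k)\geq\kappa$ exists for large $k$ and tends to infinity. So
\eqref{eq:sandwich} holds with $\epsilon(k)\to0$, which gives convergence as
above. Under the last hypothesis, Step 3 applies with a different constant $c$.
\end{IEEEproof}

\section{Distributed Quantized Average Consensus}\label{sec:ac}
We turn to Algorithm~\ref{alg:ac}, again under the assumptions of \cite{LMS}.

\begin{assumption}\label{as:bitsc}
In each timeslot, either $B_i^{\rm(c)}(k)\geq1$ for all $i$, and we write
$B^{\rm(c)}(k)=1$, or $B_i^{\rm(c)}(k)=0$ for all $i$, and we write
$B^{\rm(c)}(k)=0$. For some integer $W_{\rm c}\geq1$, the first case occurs in
every window $[\ell W_{\rm c},(\ell+1)W_{\rm c})$.
\end{assumption}
\begin{assumption}\label{as:avg}
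$q_{\min}\leq\bar y(0)\leq q_{\max}$.
\end{assumption}
\begin{assumption}\label{as:alpha}
The sequence $\alpha(k)$ is positive and non-increasing, with
$\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$.
\end{assumption}

The error is measured by $V(\by)\triangleq\Vert\by-\bar y(0)\one\Vert^2$.

\begin{theorem}\label{thm:ac}
Under Assumptions~\ref{as:bits}--\ref{as:alpha}, the iterates of
Algorithm~\ref{alg:ac} satisfy:
\begin{enumerate}
\item[(a)] $\by(k)\to\bar y(0)\one$ almost surely;
\item[(b)] $\mathbb E\big[e^{\theta\Vert\by(k)-\bar y(0)\one\Vert}\big]\to1$ for
every $\theta\in\mathbb R$;
\item[(c)] if $\alpha(k)=\mathcal O(1/k)$ and $\alpha(k)\geq m/(k+1)$ for some
$m>0$ and all $k$, then
\[
\mathbb E[V(\by(k))]=
\begin{cases}
\mathcal O(1/k),&\rho>1,\\
\mathcal O(\ln(k)/k),&\rho=1,\\
\mathcal O(1/k^\rho),&\rho<1,
\end{cases}
\]
where $\rho\triangleq2\xi_1m/W_{\rm c}$ and $\xi_1>0$ is any constant for which
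Lemma~\ref{lem:drift} holds.
\end{enumerate}
\end{theorem}

In \cite{LMS}, the exponent is written as $2\xi_1m$, for some constant $\xi_1$
satisfying \eqref{eq:drift} below, and the proof is written out for
$W_{\rm c}=1$. In that case the two exponents coincide. In general,
\eqref{eq:drift} remains true with $\xi_1/W_{\rm c}$ in place of $\xi_1$, which
gives the statement in the form of \cite{LMS}.

\begin{IEEEproof}
Let $\hat\alpha(k)\triangleq B^{\rm(c)}(k)\alpha(k)$ and
$\bL^+(k)\triangleq\bL\,{\rm diag}(\ba(k))$. Then \eqref{eq:yi} reads
\begin{equation}\label{eq:y}
\by(k+1)=\by(k)-\hat\alpha(k)\bL^+(k)\bx(k).
\end{equation}
Since $\one^\top\bL^+(k)=\zero^\top$, the average of $\by(k)$ is always
$\bar y(0)$.

\smallskip\noindent\textbf{Intermediate results:} We need two estimates. They
appear in \cite{LMS}, and we prove them in Appendix~\ref{app:ac}.

\begin{lemma}\label{lem:bounded}
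The sequence $\by(k)$ is bounded by a deterministic constant.
\end{lemma}
\begin{lemma}\label{lem:drift}
There are deterministic constants $\xi_1,\xi_2>0$ such that, for all $k$,
\begin{equation}\label{eq:drift}
\by(k)^\top\bL^+(k)\tilde\by(k)\geq\xi_1V(\by(k))-\xi_2\Vert\bb(k)\Vert_1 .
\end{equation}
\end{lemma}

Write $V_k=V(\by(k))$, and let $\mathcal F_k$ be the history before the rounding
in timeslot $k$. The weights and the messages are bounded, so
$\Vert\bL^+(k)\bx(k)\Vert^2\leq\xi_3$ for a constant $\xi_3$. Also,
$\mathbb E[\bx(k)|\mathcal F_k]=\tilde\by(k)$ whenever $\hat\alpha(k)\neq0$.
Expanding $V_{k+1}$ with \eqref{eq:y} and applying \eqref{eq:drift} gives
\begin{equation}\label{eq:descent}
\mathbb E[V_{k+1}|\mathcal F_k]\leq\big(1-2\xi_1\hat\alpha(k)\big)V_k+g(k),
\end{equation}
where $g(k)\triangleq2\xi_2\alpha(k)\Vert\bb(k)\Vert_1+\xi_3\alpha(k)^2$ is
deterministic. By Theorem~\ref{thm:wb}(a) and the Cauchy--Schwarz inequality,
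\begin{equation}\label{eq:summable}
\sum_k\alpha(k)\Vert\bb(k)\Vert_1<\infty,
\end{equation}
so $g$ is summable.

\smallskip\noindent\textbf{Proof of statement (a):} We use the argument of
Robbins and Siegmund \cite{RS}. By \eqref{eq:descent},
\[
V_k+2\xi_1\sum_{t<k}\hat\alpha(t)V_t+\sum_{t\geq k}g(t)
\]
is a nonnegative supermartingale, so it has a finite limit almost surely. Hence
$\sum_t\hat\alpha(t)V_t<\infty$ and $V_k$ converges. The limit is zero, because
$\sum_t\hat\alpha(t)\geq\sum_{\ell\geq1}\alpha(\ell W_{\rm c})=\infty$ by
monotonicity.

\smallskip\noindent\textbf{Proof of statement (b):} This follows from (a) and
Lemma~\ref{lem:bounded} by bounded convergence.

\smallskip\noindent\textbf{Proof of statement (c):} Now $g(k)=\mathcal O(k^{-2})$.
Let $v_\ell\triangleq\mathbb E[V_{\ell W_{\rm c}}]$. For large $\ell$, all the
factors $1-2\xi_1\hat\alpha(k)$ in window $\ell$ lie in $[0,1]$, and one of them
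is at most
\[
1-\frac{\rho}{\ell+1}\leq e^{-\rho/(\ell+1)}
\leq\Big(\frac{\ell+1}{\ell+2}\Big)^{\rho}.
\]
Taking expectations in \eqref{eq:descent} across the window yields
\[
(\ell+2)^\rho v_{\ell+1}\leq(\ell+1)^\rho v_\ell+\mathcal O(\ell^{\rho-2}).
\]
Summing,
$v_\ell=\mathcal O\big(\ell^{-\rho}\sum_{j=1}^{\ell}j^{\rho-2}\big)$, which gives
the three rates. They extend to all timeslots, since
$\mathbb E[V_k]\leq v_\ell+\mathcal O(\ell^{-2})$ for $k$ in window $\ell$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
We proved the finite rate weight-balancing theorem of \cite{LMS} by showing that
every node tracks the slowest one. The proof uses only that the quantizer is
bounded, does not overshoot, and saturates on large inputs. It gives a rate for
the weights as well as for the imbalance, it applies to ordinary diminishing
step-sizes, and it supplies all that is needed for quantized average consensus.

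\appendices
\section{Auxiliary Results for Theorem~\ref{thm:ac}}\label{app:ac}
\subsection{Proof of Lemma~\ref{lem:bounded}}
By \eqref{eq:box} and \eqref{eq:y}, $|y_i(k+1)-y_i(k)|\leq K$ for a deterministic
constant $K$. Let
$\eta(k)\triangleq\max\{|q_{\min}|,|q_{\max}|\}\,\alpha(k)\Vert\bb(k)\Vert_1$,
which is summable by \eqref{eq:summable}. If $y_i(k)>q_{\max}$, then
$x_i(k)\geq x_j(k)$ for all $j$, and \eqref{eq:yi} gives
$y_i(k+1)\leq y_i(k)+\eta(k)$. Otherwise, $y_i(k+1)\leq q_{\max}+K$. By induction,
\[
y_i(k)\leq\max\{y_i(0),q_{\max}+K\}+\sum_{t<k}\eta(t).
\]
The lower bound is symmetric.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:drift}}
We omit the index $k$. With $f_i\triangleq y_i\tilde y_i-\tilde y_i^2/2$, direct
expansion gives
\begin{align*}
\tilde y_j(y_j-y_i)={}&f_j-f_i+\tfrac12(\tilde y_i-\tilde y_j)^2\\
&+(y_i-\tilde y_i)(\tilde y_i-\tilde y_j).
\end{align*}
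The last term is nonnegative, because $\tilde y_i$ is the projection of $y_i$ onto
an interval containing $\tilde y_j$. Multiplying by $a_j\geq1/\kappa$ and summing
over $(j,i)\in\mathcal E$, we get
\begin{equation}\label{eq:energy}
\by^\top\bL^+\tilde\by\geq-\mathbf f^\top\bb
+\frac1{2\kappa}\sum_{(j,i)\in\mathcal E}(\tilde y_i-\tilde y_j)^2 .
\end{equation}
By Lemma~\ref{lem:bounded}, there are positive constants $\xi_2$ and $V_{\max}$
with $|f_i|\leq\xi_2$ and $V(\by)\leq V_{\max}$ at all times. In particular,
$\mathbf f^\top\bb\leq\xi_2\Vert\bb\Vert_1$.

Let $\omega\triangleq\max_i\tilde y_i-\min_i\tilde y_i$. The Cauchy--Schwarz
inequality along a shortest path from a maximizer to a minimizer shows that the
sum in \eqref{eq:energy} is at least $\omega^2/(N-1)$. To bound $\omega$, note
that $\mathbf e\triangleq\by-\bar y(0)\one$ has zero sum. Hence $\max_ie_i$ and
$-\min_ie_i$ are both at least
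$\Vert\mathbf e\Vert_1/(2N)\geq\delta\triangleq\sqrt{V(\by)}/(2N)$. By
Assumption~\ref{as:avg},
\begin{align*}
\omega&\geq\min\{\delta,q_{\max}-\bar y(0)\}+\min\{\delta,\bar y(0)-q_{\min}\}\\
&\geq\min\{\delta,q_{\max}-q_{\min}\}.
\end{align*}
Therefore \eqref{eq:drift} holds with
\[
\xi_1=\frac1{2\kappa(N-1)}
\min\Big\{\frac1{4N^2},\frac{(q_{\max}-q_{\min})^2}{V_{\max}}\Big\},
\]
which completes the proof.\hfill$\blacksquare$

\section{An Explicit Constant in Theorem~\ref{thm:wb}}\label{app:const}
The constant produced by Step 3 can be very large. The proof in \cite{LMS} passes
through the bound $\Vert\bb(k)\Vert_1\leq c_1N^2\gamma(k)$ for large $k$. We show
that this bound, too, follows from Theorem~\ref{thm:wb}. This is the only place
where we use $B_{\max}$ and the integrality observed in \cite{LMS}.

\begin{proposition}
Under Assumptions~\ref{as:bits} and~\ref{as:gamma},
$\Vert\bb(k)\Vert_1\leq c_1|\mathcal E|\gamma(k)$ for all sufficiently large $k$.
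\end{proposition}
\begin{IEEEproof}
Each $n_i(k)$ is an integer multiple of $2^{1-B_{\max}}$, and
$\gamma(k)/\gamma(k+1)$ is an integer. By induction, the entries of
$\ba(k)/\gamma(k)$, and so those of $\bb(k)/\gamma(k)$, are integer multiples of
$2^{1-B_{\max}}$. By Theorem~\ref{thm:wb}(a) and \eqref{eq:gamma},
$\bb(k)/\gamma(k)$ is bounded, so it takes finitely many values. Call a maximal
interval on which $\gamma$ is constant a \emph{stage}. The lengths of the stages
tend to infinity, so every late stage contains active timeslots $s<s'$ with
$\bb(s)=\bb(s')$. Then $\ba(s')-\ba(s)$ is a multiple of $\bpi$. By
Lemma~\ref{lem:order}, $\max_ia_i/\pi_i$ cannot increase and $\min_ia_i/\pi_i$
cannot decrease, so $\ba(s')=\ba(s)$.

Let $\overline\ba$ and $\underline\ba$ be the entrywise maximum and minimum of
$\ba(t)$ over $[s,s']$, and let $\mathbf w=\overline\ba-\underline\ba\geq\zero$.
If $w_i=0$, then $(\bL\mathbf w)_i\leq0$. If $w_i>0$, then, since $a_i$ returns to
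its starting value, some $t\in[s,s')$ has $a_i(t)<a_i(t+1)=\overline a_i$. By Q1,
$b_i(t)>0$ and
\[
d_i^+\overline a_i<d_i^+a_i(t)+b_i(t)=\sum_{j\in\mathcal N_i^-}a_j(t)
\leq\sum_{j\in\mathcal N_i^-}\overline a_j .
\]
Thus $(\bL\overline\ba)_i<0$. Symmetrically $(\bL\underline\ba)_i>0$, and so
$(\bL\mathbf w)_i<0$. As $\one^\top\bL\mathbf w=0$, we must have
$\mathbf w=\zero$. Hence $\mathbf n(s)=\zero$, and Q2 gives
$\Vert\bb(s)\Vert_1\leq\sum_id_i^+\gamma(s)=|\mathcal E|\gamma(s)$.

Finally, \eqref{eq:dyn} and Q1 give
\[
|b_i(t+1)|\leq|b_i(t)|-\gamma(t)\big(\bL|\mathbf n(t)|\big)_i .
\]
Summing over $i$ shows that $\Vert\bb(t)\Vert_1$ is non-increasing. For every $k$
in the next stage, therefore,
$\Vert\bb(k)\Vert_1\leq|\mathcal E|\gamma(s)=c_1|\mathcal E|\gamma(k)$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{LMS}
C.-S. Lee, N. Michelusi, and G. Scutari, ``Finite rate distributed
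weight-balancing and average consensus over digraphs,'' \emph{IEEE Trans. Autom.
Control}, vol.~66, no.~10, pp.~4530--4545, 2021; arXiv:1901.00611.

\bibitem{RCH}
A. I. Rikos, T. Charalambous, and C. N. Hadjicostis, ``Distributed weight
balancing over digraphs,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, no.~2,
pp.~190--201, 2014.

\bibitem{HDC}
C. N. Hadjicostis, A. D. Dom\'inguez-Garc\'ia, and T. Charalambous, ``Distributed
averaging and balancing in network systems, with applications to coordination and
control,'' \emph{Found. Trends Syst. Control}, vol.~5, no.~2--3, 2018.

\bibitem{CMCH}
Z. Chen, N. Michelusi, T. Charalambous, and K. Huang, ``Distributed consensus,
optimization, and learning under communication constraints,'' arXiv:2611.06524,
2026.

\bibitem{LMSconf}
C.-S. Lee, N. Michelusi, and G. Scutari, ``Limited rate distributed
weight-balancing and average consensus over digraphs,'' in \emph{Proc. IEEE Conf.
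Decision and Control}, 2018; arXiv:1809.06440.

\bibitem{CRM}
Y. Cao, W. Ren, and Z. Meng, ``Decentralized finite-time sliding mode estimators
and their applications in decentralized finite-time formation tracking,''
\emph{Syst. Control Lett.}, vol.~59, pp.~522--529, 2010.

\bibitem{CR}
Y. Cao and W. Ren, ``Distributed coordinated tracking with reduced interaction via
a variable structure approach,'' \emph{IEEE Trans. Autom. Control}, vol.~57,
no.~1, pp.~33--48, 2012.

\bibitem{WECS}
J. Wei, A. R. F. Everts, M. K. Camlibel, and A. J. van der Schaft, ``Consensus
dynamics with arbitrary sign-preserving nonlinearities,'' arXiv:1508.02080, 2015.

\bibitem{BS}
M. Baker and F. Shokrieh, ``Chip-firing games, potential theory on graphs, and
spanning trees,'' \emph{J. Combin. Theory Ser. A}, vol.~120, 2013;
arXiv:1107.1313.

\bibitem{HJ}
R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd~ed. Cambridge
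University Press, 2013.

\bibitem{RS}
H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost
supermartingales and some applications,'' in \emph{Optimizing Methods in
Statistics}. Academic Press, 1971, pp.~233--257.
\end{thebibliography}

\end{document}
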